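# A short convergence proof for decentralized Adam

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Zhang, Wu and Johansson (2024) bound the expected squared gradient of decentralized Adam on smooth non-convex problems. We give a self-contained proof that uses two scalar lemmas and conditions on only one iteration at a time. A single sequence, whose sum is bounded by a telescoping logarithm, controls the adaptive bias, the momentum and the disagreement between workers. The resulting bound is sharper, and it also covers the algorithm with both bias corrections. The original statement contains two slips in its constants. We prove the corrected statement for all parameters, and the statement exactly as printed when $\epsilon$ is small. A counterexample shows that the printed statement is false without some restriction.

## 1 Introduction

In decentralized Adam, each worker takes an Adam step [2] with its own moment estimates and averages its model with those of its neighbors. The main theorem of Wang et al. [1, Theorem 4.1] says that the averaged model satisfies essentially the single-machine guarantee of Défossez et al. [3], plus one term for the network. Throughout, we refer to the October 2024 version of [1].

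The difficulty is that the momentum contains every past gradient, and each of them is correlated with the current denominator. The proofs in [1, 3] treat these correlations one lag at a time. For every lag they introduce a new conditional expectation of the denominator. They then estimate the resulting multiple sums with separate lemmas on series such as $\sum_k a^k\sqrt{k}(k+1)$. The argument in [1] draws on seven lemmas, four of them quoted from [3].

This paper avoids the analysis by lags. Its contributions are as follows.

1. **A short proof.** Let $d_t$ be Adam's denominator and put $\delta_t=1-\beta_2d_{t-1}^2/d_t^2$. The normalized update $u_t=m_t/d_t$ satisfies the exact recursion
$$u_t=\frac{\beta_1}{\sqrt{\beta_2}}\sqrt{1-\delta_t}\;u_{t-1}+\frac{g_t}{d_t}.$$
We bound every error by a multiple of $\sum_t\delta_t$, which is at most a telescoping sum. The complete argument is in Appendices A.1–A.3.
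2. **A stronger conclusion.** The factor $1/\sqrt\epsilon$ disappears from the network term. The same proof applies to Algorithm 1 of [1] itself, whereas the proof in [1] treats a modified update.
3. **A correction.** We compare our constants with those of [1] term by term, and show that its printed network term is too small in general.

### 1.1 Related Work

**Single-machine Adam.** Replacing the denominator by a predictable proxy, and summing the errors with a logarithm, are ideas of Ward et al. [4] that were adapted to Adam in [3]. Our proxy replaces the newest gradient by its upper bound, as in Hong and Lin [7]. A one-step recursion for the inner product of gradient and update, with ratio $\beta_1/\sqrt{\beta_2}$, goes back to Zou et al. [5], whose bound depends much less favorably on $1-\beta_1$ than that of [3]. Chen et al. [8] treat the variation of the effective step size as an error term. The analyses in [6, 7, 8, 9] remove momentum through an auxiliary sequence of iterates, which we do not need. Our simplification comes from charging all errors to the same $\delta_t$, so that the momentum is handled pathwise and never enters the decorrelation step.

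**Decentralized methods.** Our consensus estimate is the standard contraction argument; see, for example, [10]. Liu et al. [12] analyze decentralized adaptive methods with a delayed denominator, and their constants are polynomial in $1/\epsilon$. Chen et al. [11] show that a decentralized Adam method can fail when the local objectives differ. In our counterexample all workers have the same objective. It uses the familiar fact that an average of gradient signs can point uphill [13].

## 2 Decentralized Adam and convergence

As in [1], $N$ workers draw independent samples $\xi_i^{(t)}$ from a common distribution. They therefore share the objective $F(x)=\mathbb E[\ell(x;\xi)]$ on $\mathbb R^D$, with $\mathbb E[\nabla\ell(x;\xi)]=\nabla F(x)$ and $F_*=\inf F>-\infty$. Starting from $x_i^{(0)}=x^{(0)}$ and $m_i^{(0)}=v_i^{(0)}=0$, worker $i$ computes
$$
\begin{aligned}
g_i^{(t)}&=\nabla\ell(x_i^{(t-1)};\xi_i^{(t)}), &
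m_i^{(t)}&=\beta_1m_i^{(t-1)}+g_i^{(t)},\\
v_i^{(t)}&=\beta_2v_i^{(t-1)}+[g_i^{(t)}]^2, &
x_i^{(t)}&=\sum_jw_{ij}x_j^{(t-1)}-\alpha_t\frac{m_i^{(t)}}{d_i^{(t)}}.
\end{aligned}
$$
Operations on vectors are entrywise. Let $\alpha,\epsilon>0$ and $\Omega_t=\sqrt{(1-\beta_2^t)/(1-\beta_2)}$. Two choices of denominator and step size occur in [1]:
$$
d_i^{(t)}=\sqrt{\epsilon+v_i^{(t)}},\qquad \alpha_t=\alpha(1-\beta_1)\Omega_t, \tag{1}
$$
$$
d_i^{(t)}=\sqrt{v_i^{(t)}}+\epsilon\,\Omega_t,\qquad \alpha_t=\frac{\alpha(1-\beta_1)\Omega_t}{1-\beta_1^t}. \tag{2}
$$
Update (1) is the one analyzed in [1, Appendix B.4]. Update (2) is Algorithm 1 of [1], written with unnormalized moments. We use the assumptions of [1].

**Assumption 1.** $\nabla F$ is $L$-Lipschitz in the Euclidean norm $\|\cdot\|$.

**Assumption 2.** For some $R\ge\sqrt\epsilon$ and every $x$, almost surely $\|\nabla\ell(x;\xi)\|_\infty\le R-\sqrt\epsilon$.

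**Assumption 3.** $W=[w_{ij}]$ is a symmetric stochastic matrix, and $\lambda:=\|W-\frac1N\mathbf 1\mathbf 1^\top\|_{\rm op}<1$.

Write $\bar x^{(t)}=\frac1N\sum_ix_i^{(t)}$. Fix $T$ with $\tilde T:=T-\frac{\beta_1}{1-\beta_1}>0$, a condition that is implicit in [1]. Let $\tau\in\{0,\dots,T-1\}$ be independent of the run, with $\mathbb P[\tau=t]\propto1-\beta_1^{T-t}$. Set
$$
\rho=\frac{\beta_1}{\sqrt{\beta_2}},\qquad
\gamma=\frac{c\,\alpha(1-\beta_1)}{(1-\rho)\sqrt{1-\beta_2}},\qquad
\Lambda=\ln\frac{R^2}{d_0^2(1-\beta_2)}-T\ln\beta_2,
$$
where $(c,d_0)=(1,\sqrt\epsilon)$ for update (1) and $(c,d_0)=(2,\epsilon)$ for update (2).

**Theorem 2.1.** *Let Assumptions 1–3 hold and let $0<\beta_1<\beta_2<1$. For update (1), and for update (2) with $\epsilon\le1$,*
$$
\mathbb E\|\nabla F(\bar x^{(\tau)})\|^2\le\frac{4R}{\alpha\tilde T}\big(F(x^{(0)})-F_*\big)+\frac{E_*\Lambda}{\tilde T},
$$
*where*
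$$
E_*=\frac{2D\gamma}{\alpha}\left[\frac{2R^2+(1+\rho)\gamma LR}{1-\rho}+\frac{\gamma^2L^2}{(1-\lambda)^2}\right].
$$

The proof is in Appendix A. For comparison, the inequality printed in [1, Theorem 4.1] is
$$
\mathbb E\|\nabla F(\bar x^{(\tau)})\|^2\le\frac{4R}{\alpha\tilde T}\big(F(x^{(0)})-F_*\big)+\frac{E}{\tilde T}\left[\ln\Big(1+\frac{R}{\epsilon(1-\beta_2)}\Big)-T\ln\beta_2\right], \tag{3}
$$
with $E=E_1+E_2+E_3+E_4$ and
$$
\begin{aligned}
E_1&=\frac{24DR^2\sqrt{1-\beta_1}}{\sqrt{1-\beta_2}\,(1-\beta_1/\beta_2)^{3/2}}, &
E_2&=\frac{2\alpha DLR(1-\beta_1)}{(1-\beta_2)(1-\beta_1/\beta_2)},\\
E_3&=\frac{4\alpha^2L^2D\beta_1}{(1-\beta_1/\beta_2)(1-\beta_2)^{3/2}}, &
E_4&=\frac{8\alpha^2(1+\lambda^2)RL^2D\sqrt{1-\beta_1}}{(1-\lambda^2)^2(1-\beta_2)(1-\beta_1/\beta_2)\sqrt\epsilon}.
\end{aligned}
$$

This differs in two places from what the calculation in [1] gives. First, the logarithm there contains $R^2$ until the final display. Second, inserting Lemma 8 of [1] into the bound on the term called $I$ there gives $E_4\sqrt{(1-\beta_1)/(1-\beta_2)}$ in place of $E_4$. Part (a) below strengthens the statement with these two corrections, and part (b) recovers the printed one.

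**Corollary 2.2.** *In the setting of Theorem 2.1, let*
$$\theta=\frac{\sqrt\epsilon}{R}\sqrt{\frac{1-\beta_1}{1-\beta_2}}\ \le\ \sqrt{\frac{1-\beta_1}{1-\beta_2}}.$$

*(a) For update (1) and all parameters, (3) holds with $R^2$ in the logarithm and $E=\frac14E_1+E_2+E_3+\theta E_4$.*

*(b) For both updates and all $\epsilon\le1$, (3) holds with the printed logarithm and $E=E_1+\frac{32\theta}{1-\beta_1}E_4$. In particular, Theorem 4.1 of [1] holds exactly as printed whenever*
$$\epsilon\le\min\{1,\ R^2(1-\beta_1)(1-\beta_2)/1024\}.$$

For the usual values $(\beta_1,\beta_2,\epsilon)=(0.9,\,0.999,\,10^{-8})$, the last condition is $R\ge0.32$. Some condition is necessary, as we prove in Appendix B.

**Proposition 2.3.** *For each of the updates (1) and (2), there is an instance satisfying the hypotheses of Theorem 2.1, with $\epsilon<1$, on which (3) fails for $E=E_1+E_2+E_3+E_4$. It also fails with $R^2$ in the logarithm.*

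## 3 Conclusions

The convergence of decentralized Adam follows from one telescoping logarithm, one single-step conditional expectation and the contraction of gossip. This route gives the corrected theorem of [1] with smaller constants, extends it to the fully bias-corrected algorithm, and leaves $\epsilon$ only inside a logarithm.

## A Convergence analysis

### A.1 Algorithm update under analysis

We call a quantity at step $t$ *predictable* if it is determined by the samples of all workers before step $t$. We write $\mathbb E_{t-1}$ for expectation given those samples. The scalars $g_t,m_t,v_t,d_t$ refer to one fixed coordinate of one fixed worker. Put $u_t=m_t/d_t$, $u_0=\alpha_0=0$, and
$$S_t=\sum_{s=t}^T\rho^{s-t}\alpha_s.$$

The proof uses three properties of the denominators and step sizes, for $1\le t\le T$:
$$
d_t^2\ge\beta_2d_{t-1}^2+g_t^2, \tag{4}
$$
$$
0\le q_t-d_t\le R\quad\text{and}\quad R\le q_t\le R\,\Omega_t\quad\text{for some predictable }q_t, \tag{5}
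$$
$$
\alpha_t\sum_{k=0}^{t-1}\rho^k\le\gamma\quad\text{and}\quad \alpha\,\Omega_t(1-\beta_1^{T-t+1})\le S_t\le\gamma. \tag{6}
$$

For update (1), property (4) is immediate. For (5), take $q_t=\sqrt{\beta_2v_{t-1}+R^2}$. Then $q_t^2-d_t^2=R^2-\epsilon-g_t^2\in[0,R^2]$ and $q_t^2\le R^2(\beta_2\Omega_{t-1}^2+1)=R^2\Omega_t^2$. The upper bounds in (6) follow from $\alpha_t\le(1-\rho)\gamma$. The lower bound follows from $\rho\ge\beta_1$ and $\alpha_s\ge\alpha(1-\beta_1)\Omega_t$ for $s\ge t$.

Update (2) is checked in Appendix A.4.

### A.2 Technical lemmas

**Lemma 1** (one sequence controls the update). *Let $\delta_t=1-\beta_2d_{t-1}^2/d_t^2$. Almost surely,*
$$
(g_t/d_t)^2\le\delta_t<1,\qquad \sum_{t=1}^T\delta_t\le\Lambda, \tag{7}
$$
$$
\Big|u_t-\rho u_{t-1}-\frac{g_t}{d_t}\Big|\le\frac{\rho\,\delta_t}{1-\rho}, \tag{8}
$$
$$
\sum_{t=1}^T\alpha_tu_t^2\le\frac{\gamma\Lambda}{1-\rho},\qquad \sum_{t=1}^T\alpha_t^2u_t^2\le\gamma^2\Lambda. \tag{9}
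$$

*Proof.* The first part of (7) is (4). Since $d_T\le R\,\Omega_T$ by (5),
$$
\sum_t\delta_t\le-\sum_t\ln(1-\delta_t)=\ln\frac{d_T^2}{d_0^2}-T\ln\beta_2\le\Lambda .
$$
Dividing $m_t=\beta_1m_{t-1}+g_t$ by $d_t$ gives $u_t=\rho\sqrt{1-\delta_t}\,u_{t-1}+g_t/d_t$. Hence
$$|u_t|\le\sum_{s=1}^t\rho^{t-s}\sqrt{\delta_s}\le\frac1{1-\rho},$$
and (8) follows from $0\le1-\sqrt{1-\delta_t}\le\delta_t$. By Cauchy–Schwarz and (6), the same display gives
$$\alpha_tu_t^2\le\gamma\sum_{s=1}^t\rho^{t-s}\delta_s.$$
Summing over $t$ proves the first bound in (9). Multiplying by $\alpha_t$ before summing gives $\sum_t\alpha_t^2u_t^2\le\gamma\sum_sS_s\delta_s\le\gamma^2\Lambda$. ∎

**Lemma 2** (the new part of the update is nearly a descent direction). *Let $G=\mathbb E_{t-1}[g_t]$, and let $h$ be predictable with $|h|\le R$. Then*
$$
\mathbb E_{t-1}\big[h(u_t-\rho u_{t-1})\big]\ge\frac{h^2}{4R\,\Omega_t}-\frac{(h-G)^2}{2R}-\frac{R}{1-\rho}\,\mathbb E_{t-1}[\delta_t].
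$$

*Proof.* By (5) and (7),
$$
q_t\,\frac{hg_t}{d_t}=hg_t+h(q_t-d_t)\frac{g_t}{d_t}\ \ge\ hg_t-|h|R\sqrt{\delta_t}\ \ge\ hg_t-\frac{h^2}4-R^2\delta_t .
$$
Take $\mathbb E_{t-1}$, use $hG\ge\frac12h^2-\frac12(h-G)^2$, and divide by $q_t\in[R,R\,\Omega_t]$:
$$
\mathbb E_{t-1}\Big[\frac{hg_t}{d_t}\Big]\ge\frac{h^2}{4R\,\Omega_t}-\frac{(h-G)^2}{2R}-R\,\mathbb E_{t-1}[\delta_t].
$$
By (8), replacing $g_t/d_t$ with $u_t-\rho u_{t-1}$ costs at most $\frac{R\rho}{1-\rho}\mathbb E_{t-1}[\delta_t]$. ∎

### A.3 Main proof of Theorem 2.1

Let $u_i^{(t)}=m_i^{(t)}/d_i^{(t)}$, and let $\bar u^{(t)}$ be its average over workers. Since $W$ is doubly stochastic, $\bar x^{(t)}=\bar x^{(t-1)}-\alpha_t\bar u^{(t)}$. Define
$$
H_t=\nabla F(\bar x^{(t-1)}),\qquad U_t^2=\frac1N\sum_i\|u_i^{(t)}\|^2,\qquad C_t^2=\frac1N\sum_i\|x_i^{(t)}-\bar x^{(t)}\|^2 .
$$
Note that $\|\bar u^{(t)}\|\le U_t$. Let $\bar\delta_t$ be $\delta_t$ summed over coordinates and averaged over workers. Put $P_t=\mathbb E\langle H_t,\bar u^{(t)}\rangle$ and $P_0=0$. All these quantities are bounded, so the expectations exist.

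**One step.** Apply Lemma 2 to each worker and coordinate, with $h$ the corresponding entry of $H_t$. Then $G$ is an entry of $\nabla F(x_i^{(t-1)})$. Sum over coordinates and average over workers. By Assumption 1, the terms $(h-G)^2$ contribute at most $L^2C_{t-1}^2$, and $\|H_t-H_{t-1}\|\le L\alpha_{t-1}U_{t-1}$ for $t\ge2$. Therefore
$$
P_t-\rho P_{t-1}\ge\frac{\mathbb E\|H_t\|^2}{4R\,\Omega_t}-\mathbb E[e_t],\qquad
e_t:=\frac{R\,\bar\delta_t}{1-\rho}+\rho L\alpha_{t-1}U_{t-1}^2+\frac{L^2C_{t-1}^2}{2R}. \tag{10}
$$

**Total error.** Assumption 3 gives $C_t\le\lambda C_{t-1}+\alpha_tU_t$, with $C_0=0$. By the triangle inequality in $\mathbb R^T$ and (9),
$$(1-\lambda)^2\sum_{t=1}^TC_t^2\le\sum_{t=1}^T\alpha_t^2U_t^2\le D\gamma^2\Lambda.$$
Together with (7) and (9), this yields
$$
\sum_{t=1}^Te_t\le D\Lambda\left[\frac{R+\rho\gamma L}{1-\rho}+\frac{\gamma^2L^2}{2R(1-\lambda)^2}\right]. \tag{11}
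$$

**Summation.** Smoothness gives $F(\bar x^{(t)})\le F(\bar x^{(t-1)})-\alpha_t\langle H_t,\bar u^{(t)}\rangle+\frac L2\alpha_t^2U_t^2$. Sum this over $t$ and take expectations. Using $\alpha_t=S_t-\rho S_{t+1}$ with $S_{T+1}=0$, and then (10) and (6), we obtain
$$
\begin{aligned}
F(x^{(0)})-F_*+\frac L2D\gamma^2\Lambda
&\ge\sum_{t=1}^T\alpha_tP_t=\sum_{t=1}^TS_t\,(P_t-\rho P_{t-1})\\
&\ge\frac{\alpha}{4R}\sum_{t=1}^T(1-\beta_1^{T-t+1})\,\mathbb E\|H_t\|^2-\gamma\sum_{t=1}^T\mathbb E[e_t].
\end{aligned}
$$
The weights $1-\beta_1^{T-t+1}$ are proportional to $\mathbb P[\tau=t-1]$ and sum to at least $\tilde T$. The weighted sum is thus at least $\tilde T\,\mathbb E\|\nabla F(\bar x^{(\tau)})\|^2$. Inserting (11) and multiplying by $4R/(\alpha\tilde T)$ proves the theorem. ∎

### A.4 The update with both bias corrections

We verify (4)–(6) for update (2) with $\epsilon\le1$. In this case $|g_t|\le R-\sqrt\epsilon\le R-\epsilon$.

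For (4) at $t=1$, we have $d_1^2=(|g_1|+\epsilon)^2\ge g_1^2+d_0^2$. For $t\ge2$, expand $d_t^2=v_t+2\epsilon\Omega_t\sqrt{v_t}+\epsilon^2\Omega_t^2$ and use $\sqrt{v_t}\ge\beta_2\sqrt{v_{t-1}}$ and $\Omega_t\ge\Omega_{t-1}$.

For (5), take $q_t=\sqrt{\beta_2v_{t-1}+(R-\epsilon)^2}+\epsilon\Omega_t$. The square root lies between $R-\epsilon$ and $(R-\epsilon)\Omega_t$, and it exceeds $\sqrt{v_t}$ by an amount in $[0,R-\epsilon]$. Since $\Omega_t\ge1$, (5) follows.

In (6), the lower bound holds as before, and the first bound follows from $1-\rho^t\le1-\beta_1^t$. For the last bound, put $y_k=1-\rho^k$. Since $\beta_1\le\beta_2$ and $\beta_1\le\rho$,
$$
\alpha_{t+k}=\frac{\gamma(1-\rho)}2\cdot\frac{\sqrt{1-\beta_2^{t+k}}}{1-\beta_1^{t+k}}\le\frac{\gamma(1-\rho)}{2\sqrt{y_{k+1}}}.
$$
Hence
$$S_t\le\gamma\sum_{k\ge0}\frac{y_{k+1}-y_k}{2\sqrt{y_{k+1}}}\le\gamma\sum_{k\ge0}\big(\sqrt{y_{k+1}}-\sqrt{y_k}\big)=\gamma .\qquad∎$$

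### A.5 Proof of Corollary 2.2

Only a comparison of constants remains. Let $\kappa=(1-\beta_1)/(1-\rho)$. Since $\beta_1\le\rho\le\sqrt{\beta_1}$, we have $1\le\kappa\le2$. Put
$$
X=\frac{DR^2\kappa^2}{(1-\rho)\sqrt{1-\beta_2}},\qquad Y=\frac{D\alpha^2L^2\kappa^2}{(1-\rho)(1-\beta_2)^{3/2}} .
$$
Substituting $\gamma=c\alpha\kappa/\sqrt{1-\beta_2}$ gives
$$
E_*=\frac{4c}{\kappa}X+2c^2(1+\rho)\sqrt{XY}+\frac{2c^3(1-\beta_1)}{(1-\lambda)^2}Y .
$$
The inequality $\beta_1+\beta_1/\beta_2\ge2\rho$ is equivalent to $\frac{1-\beta_1}{1-\beta_1/\beta_2}\ge\kappa^2$. Together with $\kappa\le2$ and $2(1+\lambda^2)\ge(1+\lambda)^2$, it gives
$$
E_1\ge24X,\qquad E_2\ge2(1-\rho)\sqrt{XY},\qquad E_3\ge\frac{4\beta_1}{\kappa}Y\ge2\rho^2Y,
$$
$$
\theta E_4\ge\frac{4(1-\rho)}{(1-\lambda)^2}Y\ge\frac{2(1-\beta_1)}{(1-\lambda)^2}Y .
$$

(a) Here $c=1$, and
$$2(1+\rho)\sqrt{XY}=2(1-\rho)\sqrt{XY}+4\rho\sqrt{XY}\le E_2+2X+2\rho^2Y.$$
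Thus $E_*\le6X+E_2+E_3+\theta E_4$, and $6X\le E_1/4$. Since $d_0^2=\epsilon$, $\Lambda$ is at most the bracket in (3) with $R^2$ in place of $R$.

(b) Using $c\le2$ and $16\sqrt{XY}\le4X+16Y$,
$$
E_*\le8X+16\sqrt{XY}+\frac{16Y}{(1-\lambda)^2}\le12X+\frac{32Y}{(1-\lambda)^2}\le\frac12\Big(E_1+\frac{32\theta}{1-\beta_1}E_4\Big).
$$
For $\epsilon\le1$ we have $d_0\ge\epsilon$, so $\frac{R^2}{d_0^2(1-\beta_2)}\le\big(\frac{R}{\epsilon(1-\beta_2)}\big)^2$. Hence $\Lambda$ is at most twice the bracket in (3). Finally, $\epsilon\le R^2(1-\beta_1)(1-\beta_2)/1024$ is equivalent to $32\theta\le1-\beta_1$. ∎

## B Proof of Proposition 2.3

This appendix is not used in the convergence proof. In the example, three workers separate, and their averaged steps then climb the objective in three coordinates. The climb offsets a steady descent in a fourth, noisy coordinate, where the gradient stays large.

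**Parameters.** Let $z>0$ be small. All constants in $O(\cdot)$ are absolute. Take $N=3$, $D=4$ and
$$
\alpha=z,\qquad W=(1-z)I+\tfrac z3\mathbf 1\mathbf 1^\top,\qquad 1-\beta_2=z^4,\qquad \epsilon=z^{3/2}.
$$
Then $\lambda=1-z$. For now let $\beta_1=0$. We will have $R=O(1)$ and $L=O(z)$. As $T\to\infty$, the right side of (3), with either logarithm, then tends to
$$(E_1+E_2+E_3+E_4)\ln(1/\beta_2)=O(z^{5/4}).$$
We construct an instance whose left side is at least $z/864$ for every $T$.

The local step in a coordinate is $-zg_t/n_t$, where $n_t=d_t/\Omega_t$. These steps are bounded uniformly in $t$, so the distances between workers are bounded too. Fix $t_0$ with $\Omega_{t_0}\ge1/z$. For $t\ge t_0$, the quantity $\hat v_t=v_t/\Omega_t^2$ is a weighted mean of $g_1^2,\dots,g_t^2$ with weights at most $z^2$, and both updates satisfy
$$
\sqrt{\hat v_t}\le n_t\le\sqrt{\hat v_t}+z^{3/2}. \tag{12}
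$$

**A preliminary objective.** Write $x=(p,y)\in\mathbb R^3\times\mathbb R$. Let $b_j\in\mathbb R^3$ have entry $2$ in position $j$ and $-1$ elsewhere. Fix a smooth function $\Psi(p)$ of the distance from $p$ to the line $\mathbb R\mathbf 1$. We require it to vanish near the line and to equal $2\sqrt6$ times the distance once the distance is at least $1/10$. Its gradient and Hessian are bounded. With $\Gamma=\sqrt z/4$, set
$$
F_0(p,y)=-z\big(\mathbf 1^\top p+\Psi(p)\big)+\Gamma y .
$$
On the line, $\nabla_pF_0=-z\mathbf 1$. At $p=\mu\mathbf 1+\sigma b_j$ with $\sigma\ge1/9$, the gradient $\nabla_pF_0$ has entry $-5z$ in position $j$ and $z$ elsewhere.

Start at the origin. Without noise in $p$, the workers' $p$-components move together in the direction $\mathbf 1$. Let $p_*$ be their position after $t_0-1$ steps. Let $\xi=(j,\zeta)$ be uniform on $\{1,2,3\}\times\{\pm1\}$, and add to $F_0$ the mean-zero term
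$$
\nu(p,y;\xi)=\zeta y-\langle b_j,p-p_*\rangle\,\chi\big((p-p_*)/r\big).
$$
Here $\chi$ is a fixed smooth function supported in the unit ball, with $\chi(0)=1$. Choose $r<1/10$ so that all earlier iterates are farther than $r$ from $p_*$. The gradient of $\nu$ is $O(1)$, uniformly in $r$. The $p$-components and the $y$-components evolve independently.

**Climbing in $p$.** Condition on the event that each worker $i$ draws $j=i$ at step $t_0$. It has probability $1/27$. We claim that for all $t\ge t_0$,
$$p_i^{(t)}=\mu_t\mathbf 1+\sigma_tb_i\quad\text{with}\quad3\sigma_t\ge1/3.$$
The form of $p_i^{(t)}$ is preserved by symmetry, and $3\sigma_t$ is the gap between coordinate $i$ and each of the other two.

At step $t_0$, the gradient of worker $i$ has entry $-(2+z)$ in position $i$ and $1-z$ elsewhere. Afterwards, as long as the claim holds, these entries are $-5z$ and $z$. In coordinate $i$ we therefore have $\hat v_t\le9z^2+25z^2$, so $n_t\le6z$ by (12). The local step raises coordinate $i$ by at least $1/3$ at step $t_0$, and by at least $z/3$ at each later step. It lowers the other two coordinates. Thus $3\sigma_{t_0}\ge1/3$ and $3\sigma_t\ge(1-z)\,3\sigma_{t-1}+z/3$, which proves the claim by induction.

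The $p$-gradients are therefore constant after $t_0$, and $\hat v_t$ tends to $25z^2$ in coordinate $i$ and to $z^2$ in the others. Gossip preserves $\mathbf 1^\top p_i^{(t)}=3\mu_t$. By (12), for small $z$,
$$
\limsup_{t\to\infty}\,(3\mu_t-3\mu_{t-1})\le z\Big(1-\frac2{1+\sqrt z}\Big)<-\frac z2 .
$$
Since $\sigma_t$ is bounded, the $p$-part of $F_0$ is at least $z^2t/2-o(t)$ at every worker and at their average.

**Descending in $y$.** Here $g_t=\Gamma+\zeta_t$. For $t\ge t_0$, (12) gives $n_t\in[1-\Gamma,1+2\Gamma]$, so $|g_t/n_t-\zeta_t|\le4\Gamma$. By the strong law of large numbers, almost surely
$$\Gamma\bar y^{(t)}\ge-4z\Gamma^2t-o(t)=-z^2t/4-o(t).$$
The same bound holds for each worker. On the conditioning event, therefore, $F_0\to+\infty$ almost surely along all three trajectories and along their average. Hence there is an $M$ such that, with unconditional probability at least $1/54$, $F_0$ stays above $-M$ along all four sequences forever.

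**The final objective.** Choose a smooth function $\psi$ that is bounded below, with $\psi(s)=s$ for $s\ge-M$, $0\le\psi'\le1$ and $|\psi''|\le1$. Put $F=\psi\circ F_0$ and $\ell=F+\nu$. Since $\nabla F_0=O(\sqrt z)$ and $\nabla^2F_0=O(z)$, the assumptions hold with $R=O(1)$ and $L=O(z)$.

On the event just described, the run is unchanged and $\|\nabla F(\bar x^{(t)})\|^2\ge\Gamma^2=z/16$ for all $t$. The left side of (3) is thus at least $z/864$. Fix $z$ small and then $T$ large, so that (3) fails strictly. There are finitely many sample paths of length $T$, so both sides of (3) are continuous in $\beta_1$ at $0$. The failure therefore persists for small $\beta_1>0$. ∎

## C Discussion and Limitation

Like [1], we assume a common data distribution, a fixed mixing matrix and almost surely bounded gradients, and our bound does not improve with the number of workers. Bounded gradients are used both to construct the proxy $q_t$ and to pay for the momentum error (8) pathwise. The argument therefore does not replace the longer analyses in [6, 7], which allow unbounded gradients.

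We have not optimized the constant $1024$ in Corollary 2.2(b). Proposition 2.3 shows that the coefficient $E$ printed in [1] must be corrected or its range restricted. It does not decide whether the change from $R$ to $R^2$ in Corollary 2.2(a) is also necessary.
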